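# Large deviations of empirical conditional value-at-risk from two sample means

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Brown's bound on the probability of underestimating the conditional value-at-risk of a bounded loss. The estimator is at least the smaller of two unbiased sample means, and Chernoff's bound applies to each. The argument needs no continuity assumption and gives the best possible constant in the exponent. We also reprove Brown's bound on overestimation for optimized certainty equivalents.

*Keywords:* Conditional value-at-risk; Optimized certainty equivalent; Large deviations; Chernoff bound

## 1. Introduction

The conditional value-at-risk (CVaR) at level $\alpha$ is the average of a loss over its worst $\alpha$-fraction of outcomes [1,9]. In practice it is computed from $N$ independent samples. About $\alpha N$ of them fall in the tail, so error probabilities ought to decay exponentially in $\alpha N$.

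The main theorem of Brown [3, Theorem 4.2] confirms this for underestimation. For a continuously distributed loss in $[0,U]$, the estimate is too small by $\varepsilon$ or more with probability at most

$$3e^{-(1/5)\alpha(\varepsilon/U)^2N}. \tag{1}$$

Underestimation is the harder direction because the estimator is a minimum over thresholds, and a lower bound must hold for all of them at once. Brown passes to order statistics, conditions on the number of samples in the tail, divides the resulting binomial sum into three ranges, and tunes a parameter to balance them. Wang and Gao [12] later obtained an exponent of the same order for overestimation.

Several other approaches are now available. Thomas and Learned-Miller [10] use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, which gives $\alpha^2$ in place of $\alpha$. Reeve's local DKW inequality [8], applied to the top $\alpha$ of the quantile range, would give our bound below even without its prefactor. The work then lies in that inequality, whose proof uses a reverse martingale, Doob's inequality and a saddle-point lemma. Wang, Kallus and Sun [11] combine concentration of the empirical quantile with repeated use of Bernstein's inequality.

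The simplest earlier approach we know with the right order in $\alpha$, and the closest to ours, is that of Mhammedi, Guedj and Williamson [7]. Recent work still relies on it for this direction [13, Appendix B]. They weight the samples by the optimal dual density of the true distribution. Since these weights need not average to one on the sample, they introduce an auxiliary estimator with a relaxed constraint, derive a variational formula for it, and compare it with the original estimator. The errors in the weighted mean and in the total weight then add, so $\varepsilon$ must be shared between them. This is costly: an even split turns an exponent $\alpha/2$ into $\alpha/8$, which is below the $\alpha/5$ in (1).

We borrow the weights from [7], and use them only to place a straight line under the function being minimized. Linearizing a sample objective at the true optimum is a familiar device in stochastic programming (e.g., Guigues, Juditsky and Nemirovski [4]). Our observation is that *the values of this line at the two ends of $[0,U]$ are both unbiased sample means, and the same Chernoff bound applies to each with the whole of $\varepsilon$*. Order statistics, conditioning, auxiliary estimators, duality theorems and maximal inequalities are all avoided.

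Let

$$\kappa_\alpha \triangleq \frac{\alpha^2}{2\max_{0\le t\le\alpha}t(1-t)}=\begin{cases}\dfrac{\alpha}{2(1-\alpha)}, & 0<\alpha\le \frac12,\\[2mm] 2\alpha^2, & \frac12\le\alpha\le 1,\end{cases} \tag{2}$$

so that $\kappa_\alpha\ge\max\{\alpha/2,\,2\alpha^2\}$. For an arbitrary distribution on $[0,U]$, we prove:

1. CVaR is underestimated by $\varepsilon$ or more with probability at most $2e^{-\kappa_\alpha(\varepsilon/U)^2N}$. This implies (1).
2. It is overestimated by $\varepsilon$ or more with probability at most $e^{-\kappa_\alpha(\varepsilon/U)^2N}$. Brown's bound for general optimized certainty equivalents follows by the same standard argument.
3. The constant $\kappa_\alpha$ cannot be increased in either bound.

The complete proof of the first statement consists of Proposition 4.1, Theorem 4.1 and the textbook Theorem 3.1, whose proof we include.

## 2. Background

Throughout, $X$ is a random loss, $u^+=\max\{u,0\}$, and $\phi^*(u)=\sup_t\{ut-\phi(t)\}$ is the conjugate of $\phi$. We work in the setting of [3].

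**Assumption 2.1.** The loss $X$ takes values in $[0,U]$, where $U>0$, and $X_1,\dots,X_N$ are independent copies of $X$.

The following class of risk measures is due to Ben-Tal and Teboulle (see [2]).

**Definition 2.1.** Let $\phi:\mathbb R\to\mathbb R\cup\{+\infty\}$ be closed and convex, with $\operatorname{dom}\phi\subseteq\mathbb R_+$ and $\min\phi=\phi(1)=0$. The *optimized certainty equivalent* (OCE) of $X$ and its estimator are

$$\mu_\phi\triangleq\inf_{v\in\mathbb R}\{v+\mathbb E[\phi^*(X-v)]\},\qquad \hat\mu_\phi\triangleq\inf_{v\in\mathbb R}\Big\{v+\frac1N\sum_{i=1}^N\phi^*(X_i-v)\Big\}. \tag{3}$$

The choice $\phi^*(u)=u^+/\alpha$ gives CVaR.

**Definition 2.2.** For $\alpha\in(0,1]$, we write $c=\mathrm{CVaR}_\alpha(X)$ and $\hat c=\widehat{\mathrm{CVaR}}_\alpha(X_1,\dots,X_N)$ for

$$c\triangleq\inf_{v\in\mathbb R}\Big\{v+\frac1\alpha\mathbb E[(X-v)^+]\Big\},\qquad \hat c\triangleq\inf_{v\in\mathbb R}\Big\{v+\frac1{N\alpha}\sum_{i=1}^N(X_i-v)^+\Big\}. \tag{4}$$

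Both objectives in (4) are continuous, with slope $1-1/\alpha\le0$ for $v<0$ and slope $1$ for $v>U$. Hence *both infima are attained in $[0,U]$*. On that interval the objectives are nonnegative, and they equal $U$ at $v=U$, so $c,\hat c\in[0,U]$. Dividing the loss by $U$ divides $c$ and $\hat c$ by $U$, so we may take $U=1$ in proofs about CVaR.

## 3. Upper deviations via a fixed threshold

All of our deviation bounds rest on the following form of Chernoff's bound, which is a consequence of Hoeffding [5, Theorem 1].

**Theorem 3.1** (Chernoff–Hoeffding). *Let $\bar Z$ be the average of i.i.d. random variables $Z_1,\dots,Z_N$ with values in $[0,1/\alpha]$ and mean $m\le1$, and let $\varepsilon\ge0$. Then*

(a) $\mathbb P(\bar Z\le m-\varepsilon)\le e^{-\kappa_\alpha\varepsilon^2N}$;

(b) $\mathbb P(\bar Z\ge m+\varepsilon)\le e^{-\kappa_\alpha\varepsilon^2N}$, *provided that $m+\varepsilon\le1$.*

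**Proof.** The variables $Y_i=\alpha Z_i\in[0,1]$ have mean $p=\alpha m$. Put $a=p-\alpha\varepsilon$ in case (a) and $a=p+\alpha\varepsilon$ in case (b), so that $a,p\le\alpha$. The claim is trivial if $\varepsilon=0$, $p\in\{0,1\}$ or $a<0$. The cases $a\in\{0,1\}$ follow by taking a limit from smaller $\varepsilon$. So assume $a,p\in(0,1)$.

The number $\lambda=\log\frac{a(1-p)}{p(1-a)}$ has the sign of $a-p$, so the event in question implies $\lambda\sum_iY_i\ge\lambda aN$. By convexity, $\mathbb E[e^{\lambda Y_i}]\le1-p+pe^\lambda$. Markov's inequality therefore bounds the probability by

$$\big[e^{-\lambda a}(1-p+pe^\lambda)\big]^N=e^{-Nd(a)},\qquad d(a)=a\log\frac ap+(1-a)\log\frac{1-a}{1-p}.$$

Since $d(p)=d'(p)=0$ and $d''(t)=1/(t(1-t))$, Taylor's theorem gives, for some $t$ between $a$ and $p$,

$$d(a)=\frac{\alpha^2\varepsilon^2}{2t(1-t)}\ge\kappa_\alpha\varepsilon^2.\qquad\square$$

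To bound the estimator from above, it suffices to evaluate its objective at the true minimizer. This step is standard (see, e.g., [4,13]). We first use it to recover [3, Theorem 3.2].

**Theorem 3.2** (Brown [3]). *For every OCE and every $\varepsilon\ge0$,*

$$\mathbb P(\hat\mu_\phi\ge\mu_\phi+\varepsilon)\le e^{-2(\varepsilon/\phi^*(U))^2N}.$$

**Proof.** The conditions on $\phi$ make $\phi^*$ closed, convex and nondecreasing, with $\phi^*(0)=0$ and $\phi^*(u)\ge u$. Let $M=\phi^*(U)\ge U$. If $M=\infty$, the bound equals $1$. Otherwise $\phi^*$ is finite, and hence continuous, on $[-U,U]$.

The convex function $g(u)=\phi^*(u)-u$ is smallest at $0$, and $v+\phi^*(x-v)=x+g(x-v)$. For $x\in[0,U]$, moving $v$ to the nearest point of $[0,U]$ cannot increase this expression. Thus the infimum defining $\mu_\phi$ is attained at some $v\in[0,U]$. Put

$$Z_i=\frac{\phi^*(X_i-v)-\phi^*(-v)}{M}.$$

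Convexity gives $\phi^*(U-v)-\phi^*(-v)\le\phi^*(U)-\phi^*(0)=M$, so $Z_i\in[0,1]$. Using the same $v$ in $\hat\mu_\phi$ gives $\hat\mu_\phi-\mu_\phi\le M(\bar Z-\mathbb E[\bar Z])$. If $\mathbb E[\bar Z]+\varepsilon/M>1$, the event is empty. Otherwise apply Theorem 3.1(b) with $\alpha=1$ and $\kappa_1=2$. $\square$

For CVaR the summands have a small mean relative to their range, and this sharpens [3, Corollary 3.1].

**Theorem 3.3.** *For every $\alpha\in(0,1]$ and $\varepsilon\ge0$,*

$$\mathbb P(\hat c\ge c+\varepsilon)\le e^{-\kappa_\alpha(\varepsilon/U)^2N}.$$

**Proof.** Take $U=1$. Since $\hat c\le1$, we may assume $c+\varepsilon\le1$. Let $v\in[0,1]$ attain the infimum defining $c$. The variables $Z_i=(X_i-v)^+/\alpha$ lie in $[0,1/\alpha]$ and have mean $c-v\le1-\varepsilon$. As $\hat c\le v+\bar Z$, Theorem 3.1(b) gives the result. $\square$

## 4. Lower deviations via two sample means

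Take $U=1$, and choose a quantile $q\in[0,1]$ with $\mathbb P(X>q)\le\alpha\le\mathbb P(X\ge q)$. Define the usual tail weight [1,7] by

$$w(x)=0\quad\text{for }x<q,\qquad w(x)=1/\alpha\quad\text{for }x>q,$$

with $w(q)\in[0,1/\alpha]$ chosen so that $\mathbb E[w(X)]=1$. The two inequalities defining $q$ make this choice possible.

**Proposition 4.1.** *The sample means*

$$A=\frac1N\sum_{i=1}^Nw(X_i)X_i,\qquad B=\frac1N\sum_{i=1}^Nw(X_i)(1-X_i)$$

*satisfy $\mathbb E[A]=c$, $\mathbb E[B]=1-c$ and*

$$\hat c\ge\min\{A,\,1-B\}. \tag{5}$$

**Proof.** Since $0\le w\le1/\alpha$, we have for all $x$ and $v$

$$v+\frac1\alpha(x-v)^+\ \ge\ v+w(x)(x-v), \tag{6}$$

with equality when $v=q$. At $x=X$, the right side has expectation $\mathbb E[w(X)X]$ whatever the value of $v$. Hence $c=\mathbb E[w(X)X]=\mathbb E[A]$, and $\mathbb E[B]=\mathbb E[w(X)]-c=1-c$.

Averaging (6) over the sample instead gives

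$$v+\frac1{N\alpha}\sum_{i=1}^N(X_i-v)^+\ \ge\ (1-v)A+v(1-B).$$

Minimizing both sides over $v\in[0,1]$ yields (5). $\square$

The main result now follows from a union bound.

**Theorem 4.1.** *For every distribution on $[0,U]$, every $\alpha\in(0,1]$ and every $\varepsilon\ge0$,*

$$\mathbb P(\hat c\le c-\varepsilon)\ \le\ 2e^{-\kappa_\alpha(\varepsilon/U)^2N}\ \le\ 2e^{-(1/2)\alpha(\varepsilon/U)^2N}.$$

*In particular, Brown's bound (1) holds.*

**Proof.** Take $U=1$. Since $\hat c\ge0$, we may assume $\varepsilon\le c$. By (5),

$$\mathbb P(\hat c\le c-\varepsilon)\le\mathbb P(A\le c-\varepsilon)+\mathbb P(B\ge1-c+\varepsilon).$$

Each of $A$ and $B$ is an average of i.i.d. variables in $[0,1/\alpha]$. Their means are $c$ and $1-c$, and $1-c+\varepsilon\le1$. Parts (a) and (b) of Theorem 3.1 bound the two terms by $e^{-\kappa_\alpha\varepsilon^2N}$ each. $\square$

Brown asked whether his bound is tight. The optimal order of the sample size is by now understood (see, e.g., [6]). A two-point example shows that the argument above loses nothing even in the constant of the exponent.

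**Proposition 4.2.** *Fix $\alpha\in(0,1]$ and $C,\kappa>0$. Suppose that $\mathbb P(\hat c\le c-\varepsilon)\le Ce^{-\kappa\varepsilon^2N}$ for all $N$, all $\varepsilon>0$ and all continuous distributions on $[0,1]$. Then $\kappa\le\kappa_\alpha$. The same is true for the event $\hat c\ge c+\varepsilon$.*

**Proof.** The assumed bound extends to all distributions on $[0,1]$. Indeed, replace $X$ by $(1-\eta)X+\eta V$, where $V$ is independent and uniform on $[0,1]$, and do likewise for each sample. The new distribution is continuous. Both quantities in (4) are monotone in the loss and commute with adding a constant, so each moves by at most $\eta$. Apply the bound with $\varepsilon-2\eta$ and let $\eta\downarrow0$.

Now let $X$ be Bernoulli with mean $p\in(0,\alpha)$, and let $\bar X$ be the sample mean. By (4), $c=p/\alpha<1$ and $\hat c=\min\{1,\bar X/\alpha\}$. Fix $z>0$, set $\varepsilon=(z/\alpha)\sqrt{p(1-p)/N}$, and let $N\to\infty$. For either event, the central limit theorem gives

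$$\mathbb P(G\ge z)\le Ce^{-\kappa z^2p(1-p)/\alpha^2},$$

where $G$ is standard normal. Since $\log\mathbb P(G\ge z)\sim-z^2/2$ as $z\to\infty$, we get $\kappa\le\alpha^2/(2p(1-p))$. The infimum of the right side over $p\in(0,\alpha)$ is $\kappa_\alpha$. $\square$

## 5. Conclusions

Brown's lower deviation theorem follows from the pointwise inequality $\hat c\ge\min\{A,1-B\}$ and two applications of Chernoff's bound. The proof covers distributions with atoms, lowers the prefactor from $3$ to $2$, and replaces $\alpha/5$ by the optimal constant $\kappa_\alpha$. Two questions about the method remain.

1. *The prefactor.* The factor $2$ comes from the two ends of the interval. Can it be removed by an equally elementary argument, without a uniform inequality such as that of [8]?
2. *Other risk measures.* Inequality (6) is a subgradient inequality and has an analogue for other OCEs. For which $\phi$ do the two endpoint means still give the optimal exponent?

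## References

[1] C. Acerbi, D. Tasche, On the coherence of expected shortfall, J. Banking Finance 26 (2002) 1487–1503.

[2] A. Ben-Tal, M. Teboulle, An old-new concept of convex risk measures: the optimized certainty equivalent, Math. Finance 17 (2007) 449–476.

[3] D.B. Brown, Large deviations bounds for estimating conditional value-at-risk, Oper. Res. Lett. 35 (2007) 722–730.

[4] V. Guigues, A. Juditsky, A. Nemirovski, Non-asymptotic confidence bounds for the optimal value of a stochastic program, Optim. Methods Softw. 32 (2017) 1033–1058.

[5] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Am. Stat. Assoc. 58 (1963) 13–30.

[6] Y. Li, Sample average approximation for distributionally robust optimization with $\phi$-divergences, arXiv:2604.10855, 2026.

[7] Z. Mhammedi, B. Guedj, R.C. Williamson, PAC-Bayesian bound for the conditional value at risk, in: Advances in Neural Information Processing Systems 33, 2020; arXiv:2006.14763.

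[8] H.W.J. Reeve, A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality, arXiv:2403.16651, 2024.

[9] R.T. Rockafellar, S. Uryasev, Optimization of conditional value-at-risk, J. Risk 2 (2000) 21–41.

[10] P.S. Thomas, E. Learned-Miller, Concentration inequalities for conditional value at risk, in: Proceedings of the 36th International Conference on Machine Learning, PMLR 97, 2019, pp. 6225–6233.

[11] K. Wang, N. Kallus, W. Sun, Near-minimax-optimal risk-sensitive reinforcement learning with CVaR, arXiv:2302.03201, 2023.

[12] Y. Wang, F. Gao, Deviation inequalities for an estimator of the conditional value-at-risk, Oper. Res. Lett. 38 (2010) 236–239.

[13] Quantum algorithms for risk-sensitive bandits: matching upper and lower bounds for quantum CVaR estimation, preprint, arXiv:2612.30689, 2026.
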